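# Marked empirical processes in a Hilbert space with estimated weights: sharp conditions and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marked empirical processes of stationary ergodic sequences converge weakly in $L^2$ even after standardization by the marginal distribution function $\Psi$. We determine how far this remains true when $\Psi$ is replaced by the empirical distribution function. The covariate is scalar with continuous $\Psi$, and the marks are martingale differences with values $\pm1$. The self-normalized process always converges along a set of sample sizes of logarithmic density one, but it can diverge along a set of upper natural density one. In $L^2(d\Psi)$ it converges along the whole sequence if the strong mixing coefficients are $o(1/\log\log k)$. If the integrating measure is also estimated, the quadratic statistic with weight exponent $\gamma\in[0,2)$ keeps its limit if the $\beta$-mixing coefficients are $o(k^{-1/(2-\gamma)})$. In neither condition can $o$ be replaced by $O$, even for first order autoregressions with a measurable regression function and uniform innovations. As an application, we construct an exactly distribution free test which, without any mixing condition, is asymptotically equivalent under the null hypothesis to the test that uses the true $\Psi$.

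## 1. Introduction and main results

We study what happens to the Hilbert space limit theorems of Tsukuda and Nishiyama (2018) when their weight function and integrating measure are estimated from the data. We first fix the notation. For a finite Borel measure $\nu$ on $\mathbb R$, let $\|\cdot\|_\nu$ be the norm of $L^2(\mathbb R,\nu)$. We write $B$ for a standard Brownian motion, $\Rightarrow$ for weak convergence and $\to^p$ for convergence in probability. We put $0/0=0$ and $\mathrm{LL}(t)=\log\log(t+e^e)$.

**Assumption 1.1.** (i) The sequence $\{(X_i,\eta_i)\}_{i\in\mathbb Z}$ is strictly stationary and ergodic, $\eta_i\in\{-1,1\}$, and the law $\mu$ of the real random variable $X_0$ has a continuous distribution function $\Psi$.

(ii) $E[\eta_i\mid\mathcal F_{i-1}]=0$, where $\mathcal F_i=\sigma(X_j,\eta_j:j\le i)$.

The main example is a stationary ergodic solution of
$$X_i=S(X_{i-1})+\sigma(X_{i-1})\varepsilon_i,\qquad \eta_i=\operatorname{sign}(X_i-S(X_{i-1})).\tag{1.1}$$
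Here $S$ and $\sigma>0$ are measurable, and the $\varepsilon_i$ are iid, absolutely continuous, independent of the past, and have median zero. We call such a solution a *uniform autoregression* if $\sigma\equiv1$ and $\varepsilon_i$ is uniform on $(-1,1)$.

Define
$$Z_n(x)=\frac1{\sqrt n}\sum_{i=1}^n\eta_i1\{X_{i-1}\le x\},\qquad \hat\Psi_n(x)=\frac1n\sum_{i=1}^n1\{X_{i-1}\le x\}.$$
Under Assumption 1.1, Theorem 1.1 of Tsukuda and Nishiyama (2018) gives $Z_n\Rightarrow B\circ\Psi$ in $L^2(\mathbb R,\nu)$ for every finite $\nu$. Since $EZ_n(x)^2=\Psi(x)$, cutting off the set $\{\Psi\le\delta\}$ and letting $\delta\downarrow0$ yields
$$Y_n:=\frac{Z_n}{\sqrt\Psi}\Rightarrow G:=\frac{B\circ\Psi}{\sqrt\Psi}\quad\text{in }L^2(\mathbb R,\nu),\tag{1.2}$$
$$\mathcal C_{n,\gamma}:=\int\frac{Z_n^2}{\Psi^\gamma}\,d\Psi\Rightarrow\int_0^1\frac{B(u)^2}{u^\gamma}\,du\qquad(0\le\gamma<2).\tag{1.3}$$
The case $\gamma=0$ is of Cramér–von Mises type, and $\gamma=1$ is their Anderson–Darling type statistic.

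A hypothesis on $S$ does not determine $\Psi$, even when $\sigma$ is known, because the law of $\varepsilon_i$ is unspecified. It is therefore natural to consider
$$\hat Y_n=\frac{Z_n}{\sqrt{\hat\Psi_n}},\qquad \hat{\mathcal C}_{n,\gamma}=\int\frac{Z_n^2}{\hat\Psi_n^\gamma}\,d\hat\Psi_n .$$
Tsukuda and Nishiyama (2018, Remark 5.3) leave the weak convergence of $\hat Y_n$ unproved. It turns out to be false in general, but true for almost all sample sizes. We begin with the positive statement, which is proved in Section 2. A set $D\subset\mathbb N$ has *logarithmic density one* if $\sum_{n\in D,\,n\le M}n^{-1}\sim\log M$.

**Theorem 1.1.** *Under Assumption 1.1, for every finite Borel measure $\nu$,*
$$\lim_{M\to\infty}\frac1{\log M}\sum_{n=1}^M\frac1nE\|\hat Y_n-Y_n\|_\nu^2=0 .$$
*Consequently $\hat Y_n\Rightarrow G$ in $L^2(\mathbb R,\nu)$ along a nonrandom set of logarithmic density one.*

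Next we ask when the exceptional sample sizes can be removed. With suprema over $A\in\mathcal F_0$ and $A'\in\sigma(X_i:i\ge k)$, let
$$\alpha(k)=\sup|P(A\cap A')-P(A)P(A')|,\qquad \beta(k)=E\big[\operatorname{ess\,sup}|P(A'\mid\mathcal F_0)-P(A')|\big].$$
Then $\alpha(k)\le\beta(k)$, and in (1.1) these are the usual mixing coefficients of $\{X_i\}$. Throughout, $a:[0,\infty)\to[1,\infty)$ is a nondecreasing function with limit $a(\infty)\le\infty$. The following theorem is proved in Section 3.

**Theorem 1.2.** *(i) If Assumption 1.1 holds and $\alpha(k)=o(1/\log\log k)$, then $\|\hat Y_n-Y_n\|_\mu\to^p0$. Hence $\hat Y_n\Rightarrow G$ in $L^2(\mathbb R,\mu)$.*

*(ii) For every $a$ there are a uniform autoregression with $\beta(k)=O(a(k)/\log\log k)$ and a set $D\subset\mathbb N$ of upper natural density one such that*
$$\lim_{n\in D,\,n\to\infty}P\big(\|\hat Y_n\|_\mu^2>M\big)=1\qquad\text{for every }M<a(\infty).$$

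*(iii) There are a uniform autoregression with $\beta(k)\le e^{-k}$ and a finite measure $\nu\ll\mu$ such that $\|\hat Y_n\|_\nu\to^p\infty$ along a set of upper natural density one.*

Taking $a$ constant shows that $o$ cannot be replaced by $O$ in (i), for either coefficient. Taking $a$ unbounded shows that logarithmic density cannot be replaced by natural density in Theorem 1.1.

**Remark 1.1.** Iterated logarithms are familiar for self-normalized martingales; see de la Peña, Klass and Lai (2004). Shin, Ramdas and Rinaldo (2019, Example 3) stop at an iterated logarithm boundary to make the normalized risk of a sample mean unbounded, and our example uses the same device. Here, however, the sample size is nonrandom and one stationary process must serve for all $n$. Lemma 2.2 shows that stationarity then removes the iterated logarithm on logarithmic average.

Estimating the integrating measure costs much more, and the failure can then occur at all large sample sizes. The next theorem is proved in Section 4.

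**Theorem 1.3.** *Let $0\le\gamma<2$ and $\kappa=1/(2-\gamma)$.*

*(i) If Assumption 1.1 holds and $\beta(k)=o(k^{-\kappa})$, then $\hat{\mathcal C}_{n,\gamma}-\mathcal C_{n,\gamma}\to^p0$.*

*(ii) For all $M,\epsilon>0$ there is a uniform autoregression with $\beta(k)=O(k^{-\kappa})$ and $\liminf_nP(\hat{\mathcal C}_{n,\gamma}>M)\ge1-\epsilon$. If $a(\infty)=\infty$, there is one with $\beta(k)=O(a(k)k^{-\kappa})$ and $\hat{\mathcal C}_{n,\gamma}\to^p\infty$.*

Thus the sharp rate is $o(k^{-1/2})$ for the Cramér–von Mises statistic and $o(k^{-1})$ for the Anderson–Darling statistic.

**Remark 1.2.** Statistics integrated against $\hat\Psi_n$, such as that of Domínguez and Lobato (2003), are usually handled through convergence of $Z_n$ in the uniform metric. Koul and Stute (1999) prove such convergence for Markov chains with bounded transition densities under moment conditions. Escanciano (2007) treats non-Markovian sequences under a smoothness condition. The invariance principle of Doukhan, Massart and Rio (1995) requires at least $\sum\beta(k)<\infty$. Theorem 1.3 (i) has no condition on densities or moments of the covariate, allows nonsummable coefficients for $\gamma\le1$, and covers unbounded weights.

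**Remark 1.3.** The example for Theorem 1.3 uses binary search, the standard obstruction to uniform martingale laws for thresholds (Littlestone, 1988; Rakhlin, Sridharan and Tewari, 2015). Chains with rare long excursions are a classical source of examples with prescribed mixing rates (Davydov, 1973).

In Section 5 we apply these findings to goodness-of-fit testing. We show that a different use of the data, through predictable ranks, avoids both obstructions.

**Remark 1.4.** We treat only sign marks and simple hypotheses. Our examples have a discontinuous $S$ and heavy-tailed marginals, and we do not claim that the rates are sharp for Lipschitz $S$. Moment conditions on the covariate alone cannot improve the rates under Assumption 1.1, since replacing $X_i$ by $\Psi(X_i)$ leaves $\|\hat Y_n\|_\mu$ and $\hat{\mathcal C}_{n,\gamma}$ unchanged.

Almost surely, $1\{X_i\le x\}=1\{\Psi(X_i)\le\Psi(x)\}$ for all $i$ and $x$. Hence, except in the examples, we may and do assume that $X_0$ is uniform on $(0,1)$. We use freely that $\sup_x|\hat\Psi_n(x)-\Psi(x)|\to0$ almost surely, by the ergodic theorem. The letters $c,C$ denote positive constants that may change from line to line.

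## 2. Proof of Theorem 1.1

Fix $x$ with $\Psi(x)>0$, and let $T_1<T_2<\cdots$ be the times $i\ge1$ at which $X_{i-1}\le x$. The theorem rests on two lemmas whose constants depend neither on $x$ nor on the process.

**Lemma 2.1.** *For all $k\ge1$ and $R\ge1$, we have $P(T_{2k}>RT_k)\le3/R$.*

**Lemma 2.2.** *There is an absolute constant $C$ such that, for $M\ge2$ and $n\ge1$,*
$$\sum_{n=1}^M\frac1nE\hat Y_n(x)^4\le C\log M,\qquad E\hat Y_n(x)^2\le C\,\mathrm{LL}(n).$$

To deduce the theorem, put $\Delta_n=\hat Y_n(x)-Y_n(x)$. Then $\Delta_n\to^p0$, and
$$E\Delta_n^2\le E[1\wedge\Delta_n^2]+(E\Delta_n^4)^{1/2}P(|\Delta_n|>1)^{1/2}.$$
By Azuma's inequality, $EY_n(x)^4$ is bounded in $n$. Lemma 2.2 and the Cauchy–Schwarz inequality therefore show that the logarithmic averages of $E\Delta_n^2$ tend to zero for this $x$.

These averages are bounded uniformly in $x$, because $E\Delta_n^2\le3+E\hat Y_n(x)^4$. If $\Psi(x)=0$, then $\Delta_n=0$ almost surely. Dominated convergence with respect to $\nu$ gives the first assertion.

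It follows that $\{n:E\|\hat Y_n-Y_n\|_\nu^2>1/l\}$ has logarithmic density zero for each $l$. A diagonal argument and (1.2) give the second assertion. ∎

### 2.1. Proof of Lemma 2.1

Call $i$ a visit if $X_{i-1}\le x$. For an integer $s\ge0$, let $T_k(s)$ be the time from $s$ to the $k$th visit after $s$. Call $s$ bad if $T_{2k}(s)>RT_k(s)$. By the ergodic theorem, the density of bad times is almost surely $P(T_{2k}>RT_k)$.

Put $t_0=0$ and $t_l=T_{lk}$. If $t_{l-1}\le s<t_l$, then
$$T_k(s)\ge t_l-s,\qquad T_{2k}(s)\le t_{l+2}-t_{l-1}.$$
So $[t_{l-1},t_l)$ contains at most $(t_{l+2}-t_{l-1})/R$ bad times, and $[0,t_m)$ contains at most $3t_{m+2}/R$. Since $t_m/m\to k/\Psi(x)$, we have $t_{m+2}/t_m\to1$. The density of bad times is thus at most $3/R$. ∎

### 2.2. Proof of Lemma 2.2

Since $\{T_l=i\}\in\mathcal F_{i-1}$, the sums $W_k=\sum_{l\le k}\eta_{T_l}$ form a simple symmetric random walk. We have $\hat Y_n(x)=W_k/\sqrt k$ for $T_k\le n<T_{k+1}$, and $\hat Y_n(x)=0$ for $n<T_1$. Put
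$$V_j=\max_{2^j\le k<2^{j+1}}\frac{|W_k|}{\sqrt k},\qquad \Gamma_j=1+\log\frac{T_{2^{j+1}}}{T_{2^j}} .$$
Hoeffding's maximal inequality gives $P(V_j>t)\le2e^{-t^2/4}$. As $|\hat Y_n(x)|\le\max_{j\le\log_2n}V_j$, the second bound follows from a union bound.

Lemma 2.1 gives $E\Gamma_j^2\le C$. The sum of $1/n$ over $T_{2^j}\le n<T_{2^{j+1}}$ is at most $\Gamma_j$, and $T_{2^j}\ge2^j$. Hence
$$\sum_{n\le M}\frac1nE\hat Y_n(x)^4\le\sum_{j\le\log_2M}E[V_j^4\Gamma_j]\le\sum_{j\le\log_2M}(EV_j^8\,E\Gamma_j^2)^{1/2}\le C\log M.\qquad∎$$

## 3. Proof of Theorem 1.2

We use three lemmas, proved in Subsections 3.3–3.5. The first gives part (i).

**Lemma 3.1.** *For each $\epsilon>0$ there is $K\ge1$ with the following property. If $X_0$ is uniform and the positive integers $n,q$ satisfy $\alpha(q)\le q/n$, then*
$$P\big(\hat\Psi_n(x)\ge x/64\ \text{ for all }x\in[Kq/n,1]\big)\ge1-\epsilon .$$

All our examples come from one construction. A *type* consists of a number $p>0$, an integer $\Lambda\ge1$, and a stopping time $0\le t^*\le\Lambda-1$ of a sequence of fair signs $s_0,s_1,\dots$. Its *nodes* are the words $(s_0,\dots,s_{t-1})$, $t\ge0$, on which $t\le t^*$. There are finitely many, and the empty word is the *root*. Let types $h=1,2,\dots$ be given, put
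$$H(t)=\sum_{h:\Lambda_h\ge t}p_h\Lambda_h,$$
and assume $H(0)\le1/4$.

Assign the *centers* $-2,-4,-6,\dots$ to the nodes, taking the types in order and the nodes of each type in any order. Later types thus lie further left. The *cell* of a node with center $z$ is $(z-1,z+1)$. Choose disjoint intervals $J_h\subset(-1,1)$ of lengths $2p_h$, and define $S$ as follows.

- On $J_h$, $S$ is the center of the root of type $h$.
- Let $z$ be the center of a node $v$, and let $0<|y|<1$. If $(v,\operatorname{sign}y)$ is a node of the same type, then $S(z+y)$ is its center.
- Elsewhere, $S=0$.

Consider $X_i=S(X_{i-1})+\varepsilon_i$ with $\varepsilon_i$ uniform on $(-1,1)$. The chain leaves $(-1,1)$ in *excursions*. An excursion that starts at a root at time $i$ reads the signs $s_t=\eta_{i+t}$ and consists of the points $X_{i+t}$, $0\le t\le t^*$. In $Z_n$, the point at step $t$ carries the mark $s_{t+1}$.

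**Lemma 3.2.** *This equation has a stationary ergodic solution, which is a uniform autoregression with the following properties.*

*(a) The cells of type $h$ have total $\mu$-mass between $\frac45p_hE[t_h^*+1]$ and $p_h\Lambda_h$. Given $\mathcal F_{i-2}$, an excursion of type $h$ starts at time $i$ with probability at most $p_h$.*

*(b) If a set of types has total probability $p$, the probability that none of them starts during $1,\dots,n-1$ is at most $e^{-np/2}+o(1)$, uniformly in the set.*

*(c) $\beta(k)\le8\sum_{r\ge1}r4^{-r}H(k/r)$. If $\sum_hp_h\Lambda_he^{\Lambda_h}\le1/3$, then $\beta(k)\le e^{-k}$.*

**Lemma 3.3.** *There is $c_1>0$ such that, for a simple symmetric random walk $W$ and all large $m$,*
$$P\big(W_t<\sqrt{c_1t\log m}\ \text{ for all }1\le t\le2^m\big)\le2e^{-\sqrt m}.$$

### 3.1. Proof of part (i)

Let $q=\lceil n\max\{\alpha(\lceil\sqrt n\rceil),n^{-1/2}\}\rceil$ and $u=q/n$. Then $\alpha(q)\le u$ and $u\,\mathrm{LL}(n)\to0$. Take $K$ from Lemma 3.1 and $\delta\in(0,1)$. By Lemma 2.2,
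$$E\int_0^{Ku}(\hat Y_n-Y_n)^2dx\le CKu\,\mathrm{LL}(n)\to0 .$$
On the event of Lemma 3.1 we have $|\hat Y_n-Y_n|\le7|Y_n|$ on $[Ku,\delta]$, and $E\int_0^\delta Y_n^2dx=\delta$. On $[\delta,1]$, the ratio $\hat\Psi_n(x)/x$ tends to one uniformly, so the integral over this interval tends to zero in probability. Let $\delta\downarrow0$ and then $\epsilon\downarrow0$. ∎

### 3.2. Proof of parts (ii) and (iii)

Take integers $m_j$ with $m_{j+1}\ge2m_j$, and put $L_j=2^{m_j}$ and $K_j=c_1\log m_j$. Let $m_1$ be so large that Lemma 3.3 applies and $K_1\ge16$. Take positive numbers $u_j$ with $u_1\le1/24$ and $u_{j+1}\le u_j/2$. Level $j$ has two types.

- The *idle* type has $p=u_j/L_j^2$, $\Lambda=L_j^2$ and $t^*=L_j^2-1$.
- The *stopped* type has $p=u_j/L_j$ and $\Lambda=L_j+1$. Its $t^*$ is the first $t\in[1,L_j]$ with $s_1+\dots+s_t\ge\sqrt{K_jt}$. If there is none, then $t^*=L_j$ and the excursion *fails*.

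List the types as idle 1, stopped 1, idle 2, stopped 2, and so on. The sum of $p\Lambda$ over the levels $\ge j$ is at most $6u_j$, so $H(0)\le1/4$. Put
$$I_j=\mathbb N\cap\big[\sqrt{m_j}\,L_j/u_j,\ m_jL_j/u_j\big],\qquad D=\bigcup_jI_j .$$
The ratio of the endpoints tends to infinity, so $D$ has upper natural density one.

By Lemmas 3.2 and 3.3, the following four events have probability tending to one as $j\to\infty$, uniformly in $n\in I_j$.

1. Neither $X_0$ nor $X_{n-1}$ lies in a cell of level $\ge j$. The complement has probability at most $12u_j$.
2. No idle excursion of level $j$, and no excursion of a higher level, starts during $1,\dots,n-1$. The expected number of such starts is at most $m_j/L_j+2m_jL_j/L_{j+1}\le3m_j/L_j$.
3. Some stopped excursion of level $j$ starts during this period. This follows from Lemma 3.2 (b), since $nu_j/L_j\ge\sqrt{m_j}$.
4. None of these stopped excursions fails. The expected number of failures is at most $2m_je^{-\sqrt{m_j}}$.

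Let $A_j$ be the union of the idle cells of level $j$, so that $\mu(A_j)\ge4u_j/5$. Suppose the four events occur, and let $x\in A_j$. The sample points below $x$ then form a nonempty collection of complete, successful stopped excursions of level $j$. Such an excursion has $\ell=t^*+1$ points, and its marks add up to at least
$$\sqrt{K_jt^*}-1\ge\tfrac12\sqrt{K_j\ell}.$$
Since $\sum\sqrt\ell\ge\sqrt{\sum\ell}$, we obtain
$$\hat Y_n(x)^2\ge K_j/4\qquad(x\in A_j).\tag{3.1}$$

For (ii), put $L_0=0$ and $u_j=5a(L_{j-1}^2)/K_j$. Choose the $m_j$ successively so large that the conditions on $u_j$ hold. By (3.1), $\|\hat Y_n\|_\mu^2\ge a(L_{j-1}^2)$, and this tends to $a(\infty)$.

For $t>0$, let $j$ be the first level with $L_j^2\ge t$. Then $H(t)\le6u_j\le Ca(t)/\mathrm{LL}(t)$. Since $\mathrm{LL}$ is positive and concave, $H(k/r)\le Cr\,a(k)/\mathrm{LL}(k)$. Lemma 3.2 (c) gives the required mixing rate.

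For (iii), choose $K_j\ge16j^3$ and $u_j=2^{-j}e^{-L_j^2}/24$. Then $\sum_hp_h\Lambda_he^{\Lambda_h}\le1/8$, so $\beta(k)\le e^{-k}$. With $\nu=\sum_jj^{-2}\mu(\,\cdot\mid A_j)$, inequality (3.1) gives $\|\hat Y_n\|_\nu^2\ge4j$. ∎

### 3.3. Proof of Lemma 3.1

Let $l\ge5$ satisfy $v:=4^lq/n\le1$. Put $b=2^lq$ and $r=\lfloor n/(2b)\rfloor$. As $n/b\ge2^l$, we have
$$r\ge n/(4b),\qquad rv\ge2^l/4,\qquad r\alpha(q)\le2^{-l}.$$
In $\{0,\dots,n-1\}$ take $r$ blocks of length $b$, separated by gaps of length $b$. Let $\xi_j\in[0,1]$ be the proportion of indices $i$ in the $j$th block with $X_i\le v$. Thus $E\xi_j=v$.

Put $\lambda=2l\log2/(rv)\le1$. The covariance of two $[0,1]$-valued variables is at most their strong mixing coefficient. Applying this repeatedly, and using $e^{-y}\le1-y/2$ on $[0,1]$, we get
$$Ee^{-\lambda\sum\xi_j}\le e^{-\lambda rv/2}+r\alpha(q)\le2^{1-l}.$$
Markov's inequality gives $P(\sum\xi_j<rv/4)\le2^{1-l/2}$. Outside this event $\hat\Psi_n(v)\ge brv/(4n)\ge v/16$, so $\hat\Psi_n(x)\ge x/64$ on $[v,4v]\cap[0,1]$. Sum over $l\ge l_0$ and take $K=4^{l_0}$ with $l_0$ large. ∎

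### 3.4. Proof of Lemma 3.2

The centers $\zeta_i=S(X_{i-1})$ satisfy $\zeta_{i+1}=S(\zeta_i+\varepsilon_i)$. They form an irreducible aperiodic chain on a countable set. Its return time $\tau$ to $0$ satisfies
$$E\tau=1+\sum_hp_hE[t_h^*+1]\le5/4 .$$
Take the stationary version and put $X_i=\zeta_i+\varepsilon_i$. This solution is ergodic and has an absolutely continuous marginal. The cycle formula for the invariant law gives the masses in (a), and also $P(\zeta_0=0)\ge4/5$.

An excursion of type $h$ starts at time $i$ exactly when $\zeta_{i-1}=0$ and $\varepsilon_{i-1}\in J_h$, which completes (a). With probability tending to one, $\zeta$ visits $0$ at least $n/2$ times during $0,\dots,n-2$. The innovations at successive visits are iid, which gives (b).

For (c) we use the classical renewal coupling (Pitman, 1974). The $\sigma$-field $\mathcal F_0$ determines $\zeta_1$, and $\{X_i\}_{i\ge k}$ is a function of $\zeta_k$ and $\{\varepsilon_i\}_{i\ge k}$. Hence $\beta(k)\le P(T\ge k)$, where $T\ge0$ is the first time that two independent stationary copies of $\zeta$ are both at $0$.

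Let $\rho_1\ge0$ be the time until the first copy is at $0$. Let $\rho_2\ge0$ be the further time until the second copy is at $0$, and continue alternately. Then $T$ is at most the sum of the $\rho_l$ up to the first zero with $l\ge2$.

Put $f(j)=P(\tau>j)$ for $j\ge1$. Given the earlier $\rho$'s, the probability that $\rho_l=j\ge1$ is at most $f(j)$. For $l\le2$ it equals $f(j)/E\tau$. For $l\ge3$, the copy concerned started afresh from $0$ at a time $t=\rho_{l-1}$ earlier. Decomposing by its last visit to $0$ bounds the probability by $\sum_{0\le s<t}P(\tau=t+j-s)\le f(j)$.

Distinguishing whether $\rho_1=0$, we obtain
$$\beta(k)\le2\sum_{r\ge1}\ \sum_{\substack{j_1,\dots,j_r\ge1\\ j_1+\dots+j_r\ge k}}f(j_1)\cdots f(j_r).$$
In each term some $j_l$ is at least $k/r$. Moreover $\sum_{j\ge t}f(j)\le H(t)$ and $\sum_jf(j)\le1/4$. This gives the first bound. Under the additional hypothesis, $\sum_je^jf(j)\le1/3$, so the right-hand side is at most $2e^{-k}\sum_r3^{-r}=e^{-k}$. ∎

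### 3.5. Proof of Lemma 3.3

Put $U_l=2^{-l/2}W_{2^l}$ and $\xi_0=U_0$. For $l\ge1$ write $U_l=(U_{l-1}+\xi_l)/\sqrt2$. The $\xi_l$ are independent normalized sums of signs, so $Ee^{\xi_l^2/4}\le\sqrt2$. The triangle inequality in $\mathbb R^m$ gives $\sum_{l<m}U_l^2\le12\sum_{l<m}\xi_l^2$. Outside an event of probability $e^{-m}$ we have $\sum_{l<m}\xi_l^2\le6m$, and then fewer than $m/4$ indices $l<m$ satisfy $U_l<-17$.

By the central limit theorem, $c_0=\inf_{t\ge1}P(W_t\ge\sqrt t)>0$. Put $c_1=1/(27\log(1/c_0))$ and $K=c_1\log m$. Let $r$ be the least power of two with $\sqrt r\ge\sqrt{2K}+17$. For large $m$ we have $r\le9K$.

Call $l<m$ eligible if $2^l\ge r$ and $U_l\ge-17$. For large $m$, outside the exceptional event, there are at least $m/2$ eligible indices. If $2^l\ge r$, splitting the increment into $r$ equal blocks gives
$$P(\xi_{l+1}\ge\sqrt r)\ge c_0^r\ge m^{-1/3}.$$
At an eligible index, this event implies $U_{l+1}\ge\sqrt K$. Eligibility of $l$ is determined by $\xi_0,\dots,\xi_l$. The probability in the lemma is therefore at most $e^{-m}+(1-m^{-1/3})^{m/2}\le2e^{-\sqrt m}$. ∎

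## 4. Proof of Theorem 1.3

Let $1/\delta$ be an integer, and put $\pi(x)=\delta\lfloor x/\delta\rfloor$. Part (i) reduces to the following lemma.

**Lemma 4.1.** *Under the hypotheses of Theorem 1.3 (i), with $X_0$ uniform, for every $\epsilon>0$,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Big(\int(Z_n-Z_n\circ\pi)^2\,\hat\Psi_n^{-\gamma}\,d\hat\Psi_n>\epsilon\Big)=0 .$$

Indeed, the corresponding integral against $x^{-\gamma}dx$ has expectation at most $\int_0^1(x\wedge\delta)x^{-\gamma}dx$, which tends to zero with $\delta$. The function $Z_n\circ\pi$ vanishes on $[0,\delta)$ and takes finitely many other values, each $O_P(1)$. For $1\le l<1/\delta$, almost surely,
$$\int_{[l\delta,(l+1)\delta)}\hat\Psi_n^{-\gamma}d\hat\Psi_n\to\int_{l\delta}^{(l+1)\delta}x^{-\gamma}dx .$$
The triangle inequality in the two $L^2$ spaces gives $\hat{\mathcal C}_{n,\gamma}^{1/2}-\mathcal C_{n,\gamma}^{1/2}\to^p0$. Together with (1.3), this proves (i).

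### 4.1. Proof of Lemma 4.1

We use Berbee's (1979) lemma. Given a random vector $\xi$ and a $\sigma$-field $\mathcal A$, an extension of the probability space carries a copy $\xi^*$ of $\xi$, independent of $\mathcal A$, such that $P(\xi^*\ne\xi)$ equals the $\beta$-mixing coefficient of $\mathcal A$ and $\sigma(\xi)$.

Since $\beta(k)=o(k^{-\kappa})$, there are integers $q=q_n$ with
$$q^{1+\kappa}=o(n),\qquad (n/q)\beta(q)\to0 .$$
As $(1+\kappa)(2-\gamma)=3-\gamma$, the first relation means $q^{3-\gamma}=o(n^{2-\gamma})$. Put
$$u=q/n,\qquad w(x)=(x\vee u)^{-\gamma},\qquad g(x,y)=1\{\pi(x)<y\le x\}.$$
The integral in the lemma equals
$$n^{-2}\sum_{j=0}^{n-1}Q_j^2\,\hat\Psi_n(X_j)^{-\gamma},\qquad Q_j=\sum_{i=1}^n\eta_i\,g(X_j,X_{i-1}).$$

Since $|Q_j|\le n\hat\Psi_n(X_j)$, the terms with $X_j\le Ku$ contribute at most
$$n\hat\Psi_n(Ku)^{3-\gamma}=O_P(nu^{3-\gamma})=o_P(1).$$
On the event of Lemma 3.1, the remaining terms satisfy $\hat\Psi_n(X_j)^{-\gamma}\le64^\gamma w(X_j)$. It thus suffices to bound $n^{-2}\sum_jQ_j^2w(X_j)$.

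For $j$ in the block $bq\le j<(b+1)q$, write $Q_j=Q_j^{\rm d}+Q_j^{\rm r}+Q_j^{\rm f}$. The three parts sum over $i\le(b-1)q$, over $(b-1)q<i\le j$, and over $i>j$, respectively.

*The distant past.* For each $b\ge2$, replace the block $\{X_j\}_{bq\le j<(b+1)q}$, in its role as argument of $w$ and first argument of $g$, by a copy independent of $\mathcal F_{(b-1)q}$. The probability that some block changes is at most $(n/q+1)\beta(q)\to0$. For fixed $x$,
$$E\Big(\sum_{i=1}^{m}\eta_ig(x,X_{i-1})\Big)^2=m(x-\pi(x))\le m(x\wedge\delta).$$
After the replacement, $n^{-2}\sum_j(Q_j^{\rm d})^2w(X_j)$ therefore has expectation at most $\int_0^1(x\wedge\delta)x^{-\gamma}dx$. This tends to zero with $\delta$.

*The future.* By Markov's inequality at the points $2^{-l}$, with probability at least $1-C/K'$ we have $\hat\Psi_n(x)\le2K'x^{\gamma/2}$ for all $x\in(0,1]$. With probability tending to one, each interval $(l\delta,(l+1)\delta]$ contains at most $2n\delta$ sample points. On these events, for all $x$,
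$$\sum_ig(x,X_{i-1})\le n\phi(x),\qquad \phi(x)=\min\{2K'x^{\gamma/2},2\delta\}.$$
For $i>j$, the variable $g(X_j,X_{i-1})$ is $\mathcal F_{i-1}$-measurable. Keep only the first $\lfloor n\phi(X_j)\rfloor$ nonzero terms of $Q_j^{\rm f}$. This is a predictable truncation, and it changes nothing on the events above. The truncated sum has conditional second moment at most $n\phi(X_j)$ given $\mathcal F_j$. Its total contribution has expectation at most $\int_0^1\phi(x)x^{-\gamma}dx$, which tends to zero with $\delta$ for fixed $K'$.

*The recent past.* We use $w(x)\le u^{-\gamma/2}x^{-\gamma/2}$. The term $i=j$ has weighted second moment at most $Ew(X_j)\le Cu^{-\gamma/2}$. Group the other terms by $k\le j-i<2k$, where $k<2q$ is a power of two. A group equals $A(X_j)$ for an $\mathcal F_{j-k}$-measurable random function $A$ with $|A|\le k$ and $EA(x)^2\le kx$.

Couple $X_j$ with a copy independent of $\mathcal F_{j-k}$. Since $w$ is nonincreasing and $X_j$ is uniform,
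$$E[A(X_j)^2w(X_j)]\le k\int_0^1xw(x)\,dx+k^2\int_0^{\beta(k)}w(x)\,dx\le Ck^{3/2}u^{-\gamma/2}.$$
Here we used $\beta(k)^{1-\gamma/2}\le Ck^{-1/2}$. Minkowski's inequality gives, uniformly in $j$,
$$E[(Q_j^{\rm r})^2w(X_j)]\le Cq^{3/2}u^{-\gamma/2}=Cn^{\gamma/2}q^{(3-\gamma)/2}=o(n).$$
So this part contributes $o_P(1)$.

To conclude, let $n\to\infty$, then $\delta\downarrow0$, and finally $K,K'\to\infty$. ∎

### 4.2. Proof of part (ii)

Let $a$ be given, and put $L_j=2^j$, $a_0=1$ and $a_{j+1}=\min\{2^{1/4}a_j,a(L_{j+1})\}$. Then $a_j\uparrow a(\infty)$. Put $P_j=a_jL_j^{-1-\kappa}$.

For $j\ge j_0$, level $j$ consists of $L_j$ types. Each has $p=P_j/L_j$, $\Lambda=2L_j$ and $t^*=2L_j-1$. List the levels in increasing order.

Since $\kappa\ge1/2$, the numbers $P_jL_j$ decrease at least geometrically, with ratio $2^{-1/4}$. Hence $H(0)\le1/4$ for large $j_0$, and $H(t)=O(a(t)t^{-\kappa})$ on $(0,\infty)$. Lemma 3.2 (c) gives $\beta(k)=O(a(k)k^{-\kappa})$.

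Within each type, put the nodes of odd length to the right of those of even length. Order the nodes $(s_0,\dots,s_{2t-1})$ of even length from left to right by increasing value of
$$y_t=\sum_{l=1}^ts_{2l-1}2^{-l},$$
breaking ties arbitrarily. Along one excursion, $y_{t'}-y_t$ has the sign of $s_{2t+1}$ for all $t'>t$, and $s_{2t+1}$ is the mark of the point at step $2t$. Consequently, among the $L_j$ points at even steps, all those with mark $+1$ lie to the left of all those with mark $-1$.

Fix $\lambda\ge1$. For large $n$, let $j=j(n)$ be the largest level with $nP_j\ge\lambda$. Then $j(n)\to\infty$ and $nP_j\le C\lambda$. From here on, constants depend only on $\gamma$. By Lemma 3.2, the following events hold together with probability at least $1-C/\lambda-o(1)$.

1. Some excursion of level $j$ starts during $1,\dots,n-1$. The complement has probability at most $e^{-\lambda/2}+o(1)$.
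2. Neither $X_0$ nor $X_{n-1}$ lies in a cell of level $j$. The complement has probability at most $4P_jL_j\to0$.
3. No type of level $j$ starts twice during this period. The complement has probability at most $(nP_j)^2/L_j\to0$.
4. At most $\lambda^2L_j$ sample points lie in cells of level $\ge j$. Their expected number is at most $CnP_jL_j\le C\lambda L_j$.

On these events, take one excursion of level $j$. Its even-step points are consecutive in the ordered sample. Among them, some $m\ge L_j/2$ consecutive points have the same mark, and at these points $\sqrt nZ_n$ takes $m$ consecutive integer values. The squares of these values sum to at least $m(m^2-1)/12\ge L_j^3/128$.

At the same points $n\hat\Psi_n\le\lambda^2L_j$. Using $n\le C\lambda L_j^{1+\kappa}/a_j$, we obtain
$$\hat{\mathcal C}_{n,\gamma}\ge\frac{n^{\gamma-2}L_j^3}{128\,(\lambda^2L_j)^\gamma}\ge c\,a_j^{2-\gamma}\lambda^{-2-\gamma}.$$
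For the first assertion, choose $\lambda$ with $C/\lambda\le\epsilon$, and then take $a$ to be a large constant. If $a(\infty)=\infty$, the lower bound tends to infinity for every $\lambda$, which gives the second assertion. ∎

## 5. Application: an exactly distribution free goodness-of-fit test

By Theorem 1.3, a test based on $\hat{\mathcal C}_{n,\gamma}$ and the limit law (1.3) can reject a true hypothesis with probability tending to one. In this section we give a replacement.

### 5.1. Problem setting and test procedure

We observe $X_0,\dots,X_n$ from (1.1) and test $S=S_0$, using the marks $\eta_i=\operatorname{sign}(X_i-S_0(X_{i-1}))$. Neither $\sigma$ nor the law of $\varepsilon_i$ need be known.

For $i=1,\dots,n$ in turn, put $A_i=\lceil n\hat\Psi_i(X_{i-1})\rceil$. Let $R_i$ be the first number in the cyclic list $A_i,A_i+1,\dots,n,1,2,\dots$ that is not among $R_1,\dots,R_{i-1}$. Then $(R_1,\dots,R_n)$ is a permutation, and $R_i$ is $\mathcal F_{i-1}$-measurable. We reject for large values of
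$$\tilde{\mathcal C}_{n,\gamma}=\int_0^1\frac{\tilde Z_n(u)^2}{u^\gamma}\,du,\qquad \tilde Z_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\eta_i1\{R_i\le nu\}.$$

**Remark 5.1.** The assignment rule is linear probing (Konheim and Weiss, 1966). Part (i) below is an instance of predictable sampling (Kallenberg, 1988), which also underlies the exact sign tests of Campbell and Dufour (1995). The additional point is part (ii), which recovers the statistic built from the true $\Psi$.

### 5.2. Justification of the procedure

**Proposition 5.1.** *Let $0\le\gamma<2$.*

*(i) Under Assumption 1.1, $\{\sqrt n\tilde Z_n(k/n)\}_{k=0}^n$ is a simple symmetric random walk for every $n$.*

*(ii) Under Assumption 1.1, $\tilde{\mathcal C}_{n,\gamma}-\mathcal C_{n,\gamma}\to^p0$.*

*(iii) If Assumption 1.1 (i) holds and $E[\eta_1\mid X_0]$ is not almost surely zero, then $\tilde{\mathcal C}_{n,\gamma}\to\infty$ almost surely.*

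*Proof.* (i) For $t\in\{-1,1\}^n$, the products $\prod_{l\le i}(1+t_{R_l}\eta_l)$ form a martingale with mean one. Its final value is $2^n$ times the indicator that $\eta_l=t_{R_l}$ for all $l$. Thus every sign pattern has probability $2^{-n}$.

(ii) Let $X_0$ be uniform, and put $\varphi(v)=\int_v^1u^{-\gamma}du$, which is nonincreasing and integrable. By orthogonality of martingale differences,
$$E\int_0^1(\tilde Z_n-Z_n)^2u^{-\gamma}du=\frac1n\sum_{i=1}^nE|\varphi(R_i/n)-\varphi(X_{i-1})|.$$
Since the $R_i$ form a permutation, replacing $\varphi$ by $\varphi\wedge M$ changes the right-hand side by at most $2\int_0^1(\varphi-M)^+dv$. The function $\varphi\wedge M$ is bounded and Lipschitz, so Lemma 5.1 below shows that the truncated expression tends to zero. Let $M\to\infty$ and use (1.3).

(iii) By Lemma 5.1, $n^{-1/2}\int_0^1|\tilde Z_n-Z_n|\,du\to0$ almost surely. By the ergodic theorem, $n^{-1/2}\tilde Z_n$ therefore converges in $L^1(du)$ to $u\mapsto E[\eta_11\{X_0\le u\}]$. This function is continuous and not identically zero. Finally, $\tilde{\mathcal C}_{n,\gamma}\ge(\int_0^1|\tilde Z_n|\,du)^2$. ∎

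### 5.3. A technical lemma

**Lemma 5.1.** *Under Assumption 1.1 (i), $n^{-1}\sum_{i=1}^n|R_i/n-\Psi(X_{i-1})|\to0$ almost surely.*

*Proof.* Uniform convergence of $\hat\Psi_i$ gives the same assertion with $A_i$ in place of $R_i$. In particular, the empirical distribution of the $A_i/n$ converges to the uniform law. Hence
$$d_n:=\max_I\big(\#\{i:A_i\in I\}-|I|\big)=o(n),$$
where $I$ runs over the cyclic arcs of $\{1,\dots,n\}$.

No search passes over $R_n$, the last number to be assigned. For $k\ne R_n$, let $I$ be the arc from $R_n+1$ to $k$. No search enters $I$ from outside, and exactly $|I|$ searches end in it. Thus exactly $\#\{i:A_i\in I\}-|I|\le d_n$ searches pass over $k$.

It follows that the total length of all searches is at most $nd_n$, and that at most $d_n$ of them wrap around from $n$ to $1$. Therefore $\sum_i|R_i-A_i|\le2nd_n=o(n^2)$. ∎
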